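# On the Approximation Power of Models Without Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a model with $m$ trainable parameters can approximate a class of targets if every local minimum of the squared loss is required to be accurate. No architecture is prescribed. For every closed, bounded, convex, and symmetric class in a Hilbert space, the answer is the Gelfand width of order $m(m+3)/2$, up to a factor of two and six parameters. The lower bound holds under a local smoothness condition that the usual neural networks satisfy. Our main result is the matching upper bound. It is realized by trigonometric polynomials in the parameters for which all second-order stationary points are accurate. As a consequence, $\sqrt{2N}+O(1)$ parameters are necessary and sufficient to fit all label vectors in the unit ball of $\mathbb R^N$ without bad local minima, and the optimal rate for Sobolev classes is $m^{-2s/d}$. For the $\ell^1$-ball, models without bad local minima can be exponentially smaller than linear ones.

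## 1. Introduction

Nonlinear approximation schemes are trained by local methods, so their usefulness depends on the quality of their local minima. For networks with linear activation functions, all local minima are global [11]. For nonlinear networks, spurious (i.e., not globally optimal) local minima or valleys have been found in many situations [8, 21, 25]. Christof and Kowalczyk [5] proved that they exist for every nonaffine target if the activation functions are continuous, nonpolynomial, and affine on an interval and the hidden layers have width at least two. They derived the spuriousness of these minima from the universal approximation theorem. This continued work of Christof [4], who related the expressiveness of general conic approximation schemes to defects of their loss landscapes.

These results suggest that approximation power must be paid for with bad local minima. They leave open how much approximation power is available *without* this cost. For numerical stability, the analogous question was answered by Cohen, DeVore, Petrova, and Wojtaszczyk [6]: in Hilbert spaces, the best stable methods converge at the rate of the entropy numbers. We know of no such characterization for the loss landscape. Counting parameters does not help, since there are space-filling networks of fixed size, see [15] and [5, Section 5].

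This paper gives the characterization. For a class $F$ of targets, let $\Lambda_m(F)$ be the smallest error that a model with $m$ parameters can guarantee at all local minima of all training problems with targets in, or arbitrarily close to, $F$. We prove that

$$
\tfrac12\,\Lambda_{m+6}(F)\;\le\; d^{\,m(m+3)/2}(F)\;\le\;\Lambda_m(F),\qquad \forall m\in\mathbb N, \tag{1.1}
$$

where $d^n(F)$ is the Gelfand width. Thus $m$ parameters without bad local minima are worth as much as $m^2/2$ optimally chosen linear measurements. A model that approximates $F$ better than this has spurious local minima, whatever its architecture. Up to this limit, all local minima can be made accurate. In particular, the nonlinear rates of compressed sensing are attainable, and the number of parameters can be far below the number of samples.

The right inequality in (1.1) is the easier one. It adapts the argument by which Kuiper [12] bounded the dimension spanned by a tight immersion: one chooses a vector orthogonal to all first and second derivatives. Related choices of residuals appear in [4, 8].

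The main work lies in the left inequality, which requires one model that behaves well at all parameters and for all targets. The closest earlier result that we know of is due to Yarotsky [23]. He constructed two-parameter models for which gradient flow from one prescribed initial point learns a random target with high probability. He also showed that, for a prescribed initial point, some targets are always missed if there are fewer parameters than dimensions. These results concern a single trajectory per target and do not control the other local minima. The effect of a parameterization on stationary points is studied in general by Levin, Kileel, and Boumal [14]. Their parameterizations are smooth and surjective and hence cannot reduce the dimension. The number $\sqrt{2N}$ also occurs for the Burer–Monteiro method [3], but there it bounds a rank, and the number of parameters exceeds $N$.

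In our construction, one parameter serves as a clock. The others, read at finer and finer scales, select the steps of an iteration that is pulled towards $F$. At a second-order stationary point with a large error, the currently selected step must be a descent step. Advancing the clock would then decrease the loss, which is a contradiction. Two difficulties have to be overcome. Control must pass from one scale to the next without creating local minima, and the clock must be closed to a circle so that minima exist at all. We borrow several classical ideas: the superposition of increasingly fast oscillations from Nash [16], the accumulation of weak descent steps from boosting [10], the monotonicity of projection methods [2], and the use of Laplace eigenfunctions to restrict local minima, which appears in [17].

The paper is organized as follows. Section 2 fixes the setting. Section 3 states the main results and discusses their scope. Section 4 contains the proofs. Section 5 derives consequences for finite data sets, general loss functions, classical function classes, and standard networks, and ends with remarks on limitations and open problems.

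## 2. Notation, setting, and standing assumptions

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The orthogonal projection onto a finite-dimensional subspace $W$ is denoted by $P_W$. A *target class* is a nonempty, closed, bounded, and convex set $F\subset H$ with $F=-F$. Its Gelfand and Kolmogorov widths are

$$
d^n(F):=\inf_{\dim W\le n}\ \sup_{f\in F\cap W^\perp}\|f\|,\qquad
d_n(F):=\inf_{\dim W\le n}\ \sup_{f\in F}\operatorname{dist}(f,W),
$$

see [18]. We abbreviate

$$
n_+(m):=\frac{m(m+3)}2,\qquad n_-(m):=\frac{(m-1)(m-6)}2 .
$$

A *model* with $m$ parameters is a map $\Psi\colon\mathbb R^m\to H$. For a target $y\in H$, the training problem is

$$
\text{Minimize}\quad \tfrac12\|\Psi(\alpha)-y\|^2\qquad\text{w.r.t.}\quad\alpha\in\mathbb R^m. \tag{P}
$$

We call $\|\Psi(\alpha)-y\|$ the *error* of $\alpha$. A point is *second-order stationary* if the objective has a vanishing gradient and a positive semidefinite Hessian there. A model is *admissible* if there is a point $\alpha_0$ with $\Psi(\alpha_0)=0$ such that $\Psi$ is of class $C^2$ near $\alpha_0$. Nothing is required elsewhere.

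As an example, let $K\subset\mathbb R^d$ be compact and let $H$ be the $L^2$-space of a finite Borel measure on $K$. This covers finite and continuous sampling. Consider a feedforward network of any depth and widths with an affine output layer. Suppose that each activation function is continuous on $\mathbb R$ and $C^2$ on some open interval. Then the network is admissible. Indeed, let $\alpha_0$ have zero weights, zero output bias, and hidden biases in these intervals. For $\alpha$ near $\alpha_0$, all preactivations stay in these intervals on the whole of $K$.

The error that a model guarantees at its local minima is

$$
e(\Psi,F):=\lim_{\delta\to0^+}\ \sup\bigl\{\|\Psi(\alpha)-y\| \;\big|\; \operatorname{dist}(y,F)<\delta,\ \alpha\text{ is a local minimum of (P)}\bigr\},
$$

with $\sup\emptyset:=0$. The limit expresses that the guarantee has to survive arbitrarily small perturbations of the target. We define the *landscape width* of $F$ by

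$$
\Lambda_m(F):=\inf\{e(\Psi,F)\mid \Psi\colon\mathbb R^m\to H\text{ admissible}\}.
$$

Finally, a *trigonometric polynomial* is a finite sum of terms $\cos(k^\top\alpha)a_k+\sin(k^\top\alpha)b_k$ with $k\in\mathbb Z^m$ and $a_k,b_k\in H$.

## 3. Main results on the approximation power of models without bad local minima

The first theorem bounds what any model can guarantee. The second shows that this bound is essentially attained.

**Theorem 3.1 (lower bound).** *Let $F$ be a target class and let $\Psi\colon\mathbb R^m\to H$ be admissible. Let $\rho<d^{n_+(m)}(F)$ and $\delta>0$. Then there is a nonempty open set of targets $y$ with $\operatorname{dist}(y,F)<\delta$ for which* (P) *has a local minimum with error greater than $\rho$. These local minima are spurious if*

$$
\sup_{f\in F}\operatorname{dist}\bigl(f,\Psi(\mathbb R^m)\bigr)+\delta\le\rho .
$$

**Theorem 3.2 (upper bound).** *Let $F$ be a target class, let $m\ge7$, and let $\varepsilon>0$. Then there exist a trigonometric polynomial $\Psi\colon\mathbb R^m\to H$ with $\Psi(0)=0$ and a number $\delta>0$ with the following property. For every $y\in H$ with $\operatorname{dist}(y,F)\le\delta$, every second-order stationary point $\alpha$ of* (P) *satisfies*

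$$
\|\Psi(\alpha)-y\|\le\min\bigl\{2d^{\,n_-(m)}(F),\ d_{n_-(m)}(F)\bigr\}+\varepsilon .
$$

Together, the two theorems give

$$
d^{\,n_+(m)}(F)\le\Lambda_m(F)\le\min\bigl\{2d^{\,n_-(m)}(F),\ d_{n_-(m)}(F)\bigr\}, \tag{3.1}
$$

where the left inequality holds for all $m$ and the right one for $m\ge7$. Since $n_-(m+6)\ge n_+(m)$, this implies (1.1).

Some comments on the scope of these results are in order. First, Theorem 3.2 does not remove local minima by moving them to infinity. The model is periodic, so (P) always has a global solution. The objective is also real analytic on a compact torus. Gradient descent with a sufficiently small constant step size therefore converges [1], and for almost every initial point its limit is second-order stationary [13]. The error bound thus holds for the limit of randomly initialized gradient descent. Spurious local minima may still exist, but they all obey this bound.

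Second, the lower bound concerns true local minima of very general models, whereas the upper bound concerns all second-order stationary points of analytic periodic models. Hence (3.1) remains true if the definition of $\Lambda_m$ is restricted to globally $C^2$, analytic, or periodic models. For $C^2$-models, it also remains true if local minima are replaced by second-order stationary points.

Third, some regularity is necessary in Theorem 3.1. By a theorem of Walsh [22], there is a continuous open map from the three-dimensional torus onto the closed unit ball of $\mathbb R^N$, for every $N$. For such a model, every local minimum has error zero whenever the target lies in the ball.

## 4. Descent by fast oscillations and proofs of main results

We begin with the lower bound. Call $\bar\alpha$ a *regular point* of $\Psi$ if, near $\bar\alpha$, the map $\Psi$ is $C^2$ and $\Psi'$ has constant rank. Let $O(\bar\alpha)\subset H$ be the span of all first and second partial derivatives of $\Psi$ at $\bar\alpha$. Then $\dim O(\bar\alpha)\le n_+(m)$.

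Every nonempty open set on which $\Psi$ is $C^2$ contains a regular point, namely any point at which the rank is maximal on that set. An admissible model therefore has regular points with arbitrarily small $\|\Psi(\bar\alpha)\|$.

**Lemma 4.1.** *Let $\bar\alpha$ be a regular point of $\Psi$, let $r\in O(\bar\alpha)^\perp$, and let $\rho<\|r\|$. Then, for all $y$ in a neighborhood of $\bar y:=\Psi(\bar\alpha)+r$, problem* (P) *has a local minimum with error greater than $\rho$.*

*Proof.* Let $V$ and $V_0$ be the range and the kernel of $\Psi'(\bar\alpha)$. If $V=\{0\}$, then $\Psi$ is locally constant and the claim is clear. Otherwise, consider the local $C^2$-coordinates

$$
(z,z')=\bigl(P_V(\Psi(\alpha)-\Psi(\bar\alpha)),\ P_{V_0}(\alpha-\bar\alpha)\bigr)\in V\times V_0 .
$$

Near $\bar\alpha$, the spaces $\ker\Psi'(\alpha)\subset\ker P_V\Psi'(\alpha)$ have the same dimension and thus coincide. Hence $\Psi$ does not depend on $z'$. We can write $\Psi=\varphi(z)$ with a $C^2$-map $\varphi$ that satisfies $P_V(\varphi(z)-\varphi(0))=z$.

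By the chain rule, the first and second derivatives of $\varphi$ at zero lie in $O(\bar\alpha)$. This gives

$$
\|\varphi(z)-\bar y\|^2-\|r\|^2=\|\varphi(z)-\varphi(0)\|^2-2\langle r,\varphi(z)-\varphi(0)\rangle\ge\|z\|^2-o(\|z\|^2).
$$

So zero is the unique minimizer of $\|\varphi-\bar y\|$ on a small closed ball in $V$. For $y$ near $\bar y$, the minimum of $\|\varphi-y\|$ on this ball is attained at an interior point $z$ and exceeds $\rho$. The parameter with coordinates $(z,0)$ is then a local minimum of (P). ∎

*Proof of Theorem 3.1.* Choose a regular point with $\|\Psi(\bar\alpha)\|<\delta$. By the definition of the Gelfand width, there is $r\in F\cap O(\bar\alpha)^\perp$ with $\|r\|>\rho$. Lemma 4.1 provides the open set, since $\operatorname{dist}(\Psi(\bar\alpha)+r,F)<\delta$. Under the additional assumption, the infimal error is at most $\rho$ for all targets in this set. ∎

The upper bound rests on the following geometric statement, which does not involve a loss function. Let $F$ be a target class, set $R:=\sup_{f\in F}\|f\|$, and let $\Pi\colon H\to F$ be the metric projection. We use that $\Pi$ is $1$-Lipschitz, that $\Pi(0)=0$, and that

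$$
\langle g-f,\ g-\Pi(g)\rangle\ge\|g-\Pi(g)\|^2,\qquad\forall g\in H,\ f\in F. \tag{4.1}
$$

**Theorem 4.2.** *Let $m\ge7$ and let $W\subset H$ be a subspace with $\dim W\le n_-(m)$. There is a constant $\gamma>0$, depending only on $m$ and $\dim W$, such that the following holds. For every $\delta>0$, there is a trigonometric polynomial $\Psi\colon\mathbb R^m\to H$ with $\Psi(0)=0$ and $\sup\|\Psi\|\le R+3$ such that, whenever $\alpha\in\mathbb R^m$ and $\nu\in H$ satisfy $\|\nu\|\le1$ and*

$$
\langle\nu,\Psi'(\alpha)\xi\rangle=0,\qquad
\langle\nu,\Psi''(\alpha)[\xi,\xi]\rangle+\|\Psi'(\alpha)\xi\|^2\ge0,\qquad\forall\xi\in\mathbb R^m, \tag{4.2}
$$

*the point $g=\Psi(\alpha)$ satisfies*

$$
\gamma\|P_W\nu\|+\langle\nu,\ g-\Pi(g)\rangle\le\delta . \tag{4.3}
$$

For the proof, put $p:=m-1$ and $n:=\dim W$, so that $n\le p(p-5)/2$. We need two lemmas. The first provides oscillations whose values are descent directions wherever their Hessians are almost positive semidefinite. This is the only place where the quadratic relation between $n$ and $p$ is used.

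**Lemma 4.3.** *There exist $\gamma=\gamma(p,n)>0$ and trigonometric polynomials $G^{i,e}\colon\mathbb R^p\to W$, $i\in\{1,\dots,p\}$, $e\in\{0,1\}$, with the following properties.*

*i) It holds $\|G^{i,e}\|\le1$ and $G^{i,e}(0)=0$, and $G^{i,e}$ does not depend on the $i$-th variable.*

*ii) Let $i,j\in\{1,\dots,p\}$, $u,u'\in\mathbb R^p$, $\mu\in[0,1]$, $\nu\in H$, and $\tau\ge0$. If the matrix*

$$
S:=(1-\mu)\nabla^2\langle\nu,G^{i,0}\rangle(u)+\mu\nabla^2\langle\nu,G^{j,1}\rangle(u')
$$

*satisfies $S\succeq-\tau I$, then*

$$
\bigl\langle\nu,\ (1-\mu)G^{i,0}(u)+\mu G^{j,1}(u')\bigr\rangle\le-\gamma\|P_W\nu\|+p\tau .
$$

*Proof.* The case $n=0$ is trivial. Let $n\ge1$ and identify $W$ isometrically with $\mathbb R^n$. Let $\tilde E_i$ be the span of the functions $\cos(u_a\pm u_b)$ and $\sin(u_a\pm u_b)$ with $a<b$ and $a,b\ne i$. Every $\phi\in\tilde E_i$ satisfies $\Delta\phi=-2\phi$.

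The space $\tilde E_i$ is translation invariant. At any fixed point $u$, the Hessians of its elements therefore include the matrices $(e_a\pm e_b)(e_a\pm e_b)^\top$. Since $p-1\ge3$, these span all symmetric matrices with vanishing $i$-th row and column. On the subspace $E_i:=\{\phi\in\tilde E_i\mid\phi(0)=0\}$, the map $\phi\mapsto\nabla^2\phi(u)$ thus has rank at least

$$
r_0:=\frac{p(p-1)}2-1 .
$$

Let $\mathcal G$ be the finite-dimensional space of all families $(G^{i,e})$ with $G^{i,e}\in E_i^n$. Fix $i$ and $j$. We regard $S$ as a smooth function on $\mathcal G\times X$, where $X$ is the manifold of all $(u,u',\mu,\nu)$ with $u_i=u'_j=0$, $\mu\in\mathbb R$, $\nu\in W$, and $\|\nu\|=1$. Its dimension is

$$
\dim X=2(p-1)+1+(n-1)\le r_0-1 .
$$

At each point of $X$, the map $S$ is linear on $\mathcal G$. Its rank is at least $r_0$, because $\mu$ and $1-\mu$ do not both vanish. The zero set of $S$ is therefore covered by countably many submanifolds of $\mathcal G\times X$ of codimension $r_0$. These have dimension less than $\dim\mathcal G$, so their projections to $\mathcal G$ are null sets.

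We can thus choose a family in $\mathcal G$ for which $S$ vanishes nowhere on $X$, for all $i$ and $j$. After scaling, i) holds. By periodicity, compactness, and homogeneity in $\nu$, there is $\gamma>0$ such that the spectral norm satisfies $\|S\|\ge2\gamma\|P_W\nu\|$ for all data in ii). If $S+\tau I\succeq0$, then

$$
\operatorname{tr}S+p\tau\ge\|S+\tau I\|\ge2\gamma\|P_W\nu\|-\tau .
$$

Since $\operatorname{tr}S=-2\langle\nu,(1-\mu)G^{i,0}(u)+\mu G^{j,1}(u')\rangle$, assertion ii) follows. ∎

The second lemma provides an iteration that follows prescribed steps in $W$, is pulled towards $F$, and depends on only finitely many past steps. The finite memory will allow us to make the model periodic.

**Lemma 4.4.** *For every $h\in(0,1)$, there exist $T\in\mathbb N$ and a polynomial map $\Phi\colon W^T\to H$ with $\Phi(0)=0$ such that, for every sequence $(w_k)_{k\in\mathbb Z}$ in the closed unit ball of $W$, the vectors*

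$$
g_k:=hw_k+\Phi(w_{k-T},\dots,w_{k-1}) \tag{4.4}
$$

*satisfy $\|g_k\|\le R+2$ and*

$$
\bigl\|g_{k+1}-g_k-h\bigl(w_{k+1}+\Pi(g_k)-g_k\bigr)\bigr\|\le(R+3)h^2 . \tag{4.5}
$$

*Proof.* For $\|w\|\le1$, define

$$
Q_w(g):=(1-h)g+h(1-h)\Pi(g)+hw .
$$

This map has Lipschitz constant at most $1-h^2$ and preserves the closed ball of radius $R+1$. Choose $T$ with $(1-h^2)^{T+1}\le h$ and set

$$
\hat g_k:=Q_{w_k}\circ\dots\circ Q_{w_{k-T}}(0).
$$

Then $\hat g_k=hw_k+\hat\Phi(w_{k-T},\dots,w_{k-1})$ with a continuous map $\hat\Phi$ that vanishes at zero.

The vectors $\hat g_{k+1}$ and $Q_{w_{k+1}}(\hat g_k)$ arise by applying the same $T+1$ maps to $0$ and to $hw_{k-T}$, respectively. Their distance is therefore at most $h^2$.

By the Weierstrass theorem for Hilbert-space-valued functions, there is a polynomial map $\Phi$ with $\Phi(0)=0$ that differs from $\hat\Phi$ by at most $h^2$ on the compact product of the unit balls. Then $\|g_k-\hat g_k\|\le h^2$, which gives $\|g_k\|\le R+2$ and $\|g_{k+1}-Q_{w_{k+1}}(g_k)\|\le3h^2$. Estimate (4.5) now follows from the identity $Q_w(g)=g+h(w+\Pi(g)-g)-h^2\Pi(g)$. ∎

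*Proof of Theorem 4.2.* Fix $\gamma$ and the maps $G^{i,e}$ from Lemma 4.3. Below, $C$ and the constants in the $O$-notation depend only on $p$, $R$, and these maps. We first choose a small $h\in(0,1)$, then $T$ and $\Phi$ by Lemma 4.4, and finally a large integer $\lambda\ge2$. We write $\alpha=(v,t)\in\mathbb R^p\times\mathbb R$.

*Step 1: A periodic schedule of frequencies.* Put $b:=2T+4$ and $J:=pb$. For $k\in\mathbb Z$, let $k\bmod J\in\{0,\dots,J-1\}$ denote the remainder, and define $i(k)\in\{1,\dots,p\}$ by

$$
(i(k)-1)b\le k\bmod J<i(k)b .
$$

Set $G_k:=G^{i(k),\,k\bmod2}$. In each period, the $i$-th variable is thus unused during one block of $b$ consecutive steps. We reset its frequency in the middle of this block. To do so, put $k_i:=(i-1)b+T+2$ and

$$
\omega_{k,i}:=\lambda^{(k-k_i)\bmod J},\qquad
\Omega_k:=\operatorname{diag}(\omega_{k,1},\dots,\omega_{k,p}),\qquad
w_k(v):=G_k(\Omega_kv).
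$$

Define $g_k(v)$ by (4.4). These functions are smooth and $2\pi$-periodic in each component of $v$. They vanish at $v=0$ and are $J$-periodic in $k$, since $J$ is even.

The functions $g_{k-1},g_k,g_{k+1}$ involve only the $w_l$ with $l$ in $I_k:=\{k-T-1,\dots,k+1\}$. We claim that

$$
w_l(v+\Omega_k^{-1}\xi)=G_l(\Omega_lv+\lambda^{l-k}\xi),\qquad\forall l\in I_k,\quad v,\xi\in\mathbb R^p. \tag{4.6}
$$

Consider the $i$-th coordinate. If $I_k$ contains no pair $k'-1,k'$ with $k'\equiv k_i\pmod J$, then $\omega_{l,i}=\lambda^{l-k}\omega_{k,i}$ for all $l\in I_k$. If it does contain such a pair, then $I_k\subset\{k'-T-2,\dots,k'+T+1\}$. In that case $i(l)=i$ for all $l\in I_k$, and none of these $G_l$ depends on the $i$-th variable. This proves (4.6).

*Step 2: Passing from one scale to the next.* Put $\beta:=1/\lambda$, $q:=\lambda^2$, and $\kappa:=\beta/(1-\beta^q)$. For $s\in[0,1]$, let

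$$
A(s):=\beta+(1-\beta)s,\qquad B(s):=\kappa\bigl(A(s)^q-\beta^q\bigr),
$$

and define

$$
\tilde\Psi(v,k+s):=g_{k-1}(v)+A(s)\bigl(g_k(v)-g_{k-1}(v)\bigr)+B(s)\bigl(g_{k+1}(v)-g_k(v)\bigr). \tag{4.7}
$$

The pair $(A,B)$ equals $(\beta,0)$ at $s=0$ and $(1,\beta)$ at $s=1$, so the definitions agree at the integers. The map $\tilde\Psi$ is $J$-periodic in $t$, satisfies $\tilde\Psi(0,t)=0$, and takes values in a finite-dimensional subspace. It is continuous together with all its $v$-derivatives, and it is smooth on each closed strip $k\le t\le k+1$.

We have $\tilde\Psi=c_{-1}g_{k-1}+c_0g_k+c_1g_{k+1}$ with $(c_{-1},c_0,c_1)=(1-A,A-B,B)$. This is a convex combination, as $0\le B\le\beta\le A\le1$. In particular, $\|\tilde\Psi\|\le R+2$. Set

$$
\theta:=\frac{B'}{A'}=\kappa qA^{q-1},\qquad\mu:=\frac{\theta}{1+\theta},\qquad Z:=A(1+\theta)\ge\frac1\lambda .
$$

Then $A=(1-\mu)Z$ and $\lambda^2B=\mu Z-\kappa q\beta^q$. Moreover, $B\le Z/\lambda^2$ and $\kappa q\beta^q\le2\beta\lambda^{-2}\le Z/\lambda$. We obtain

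$$
\lambda^{-2}c_{-1}\le\frac Z\lambda,\qquad|c_0-(1-\mu)Z|\le\frac Z\lambda,\qquad|\lambda^2c_1-\mu Z|\le\frac Z\lambda . \tag{4.8}
$$

These estimates are the reason for the choice of $B$. They ensure that the same weights $1-\mu$ and $\mu$ appear in the $v$-Hessian and in the $t$-derivative.

*Step 3: Derivatives.* Fix $v$, $k$, and $s\in[0,1]$, and write

$$
g:=\tilde\Psi(v,k+s),\qquad u_l:=\Omega_lv,\qquad w:=(1-\mu)G_k(u_k)+\mu G_{k+1}(u_{k+1}).
$$

Let $D$ denote the derivative with respect to $\xi$ at $\xi=0$ after substituting $v+\Omega_k^{-1}\xi$ for $v$.

Let $l\in\{k-1,k,k+1\}$. The term $\Phi(w_{l-T},\dots,w_{l-1})$ in $g_l$ involves only indices up to $l-1$. By (4.6) and the chain rule, its first and second $D$-derivatives are bounded by $C_h\lambda^{l-k-1}$ and $C_h\lambda^{2(l-k-1)}$, respectively. Here, $C_h$ depends on $T$ and $\Phi$ but not on $\lambda$, $k$, or $v$. We fix $\lambda\ge2$ so large that $C_h/\lambda\le h^2$ and $1/\lambda\le h$. Then

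$$
\|Dg_l\|\le Ch\lambda^{l-k},\qquad D^2g_l=h\lambda^{2(l-k)}\bigl(G_l''(u_l)+O(h)\bigr).
$$

Together with (4.8) and the convexity of the squared norm, this yields

$$
\|D\tilde\Psi\|^2\le Ch^2Z,\qquad
D^2\tilde\Psi=hZ\bigl((1-\mu)G_k''(u_k)+\mu G_{k+1}''(u_{k+1})+O(h)\bigr). \tag{4.9}
$$

By (4.5), the vectors $g_{k-1}$ and $g_k$ lie within distance $Ch$ of $g$. Differentiating (4.7) with respect to $s$, and using (4.5) and the Lipschitz continuity of $\Pi$, we find

$$
\begin{aligned}
\partial_s\tilde\Psi&=(1-\beta)(1+\theta)\bigl((1-\mu)(g_k-g_{k-1})+\mu(g_{k+1}-g_k)\bigr)\\
&=(1-\beta)(1+\theta)\,h\,\bigl(w+\Pi(g)-g+O(h)\bigr).
\end{aligned} \tag{4.10}
$$

At $s=0$ and $s=1$, this derivative is one-sided.

*Step 4: The estimate for $\tilde\Psi$.* Suppose that $\alpha=(v,t)$ and $\nu$ with $\|\nu\|\le1$ satisfy the following two conditions:

(a) $\langle\nu,\partial_v^2\tilde\Psi(\alpha)[\xi,\xi]\rangle+\|\partial_v\tilde\Psi(\alpha)\xi\|^2\ge0$ for all $\xi\in\mathbb R^p$.

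(b) At least one of the one-sided derivatives $\partial_t^\pm\tilde\Psi(\alpha)$ has a nonnegative inner product with $\nu$.

Write $t=k+s$ with $s\in[0,1]$ such that (4.10) is the derivative in (b). Condition (a) is invariant under linear changes of $v$. Inserting (4.9) and dividing by $hZ$, we obtain

$$
(1-\mu)\nabla^2\langle\nu,G_k\rangle(u_k)+\mu\nabla^2\langle\nu,G_{k+1}\rangle(u_{k+1})\succeq-ChI .
$$

Since $k$ and $k+1$ have different parities, Lemma 4.3 applies, with $\mu$ and $1-\mu$ interchanged if $k$ is odd. It gives

$$
\langle\nu,w\rangle\le-\gamma\|P_W\nu\|+Ch .
$$

On the other hand, (b) and (4.10) give $\langle\nu,g-\Pi(g)\rangle\le\langle\nu,w\rangle+Ch$. Hence

$$
\gamma\|P_W\nu\|+\langle\nu,\ g-\Pi(g)\rangle\le C_*h \tag{4.11}
$$

with a constant $C_*$ that does not depend on $h$, $T$, $\Phi$, or $\lambda$. We may therefore assume that $h$ was chosen with $C_*h<\delta$.

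*Step 5: Smoothing.* Let $\Psi_j$ be the $j$-th Fejér mean of the periodic map $\tilde\Psi$ in all variables, minus its value at the origin. Then $\Psi_j(0)=0$, and $\Psi_j\to\tilde\Psi$ uniformly together with the first two $v$-derivatives. In particular, $\sup\|\Psi_j\|\le R+3$ for large $j$.

Suppose that, for infinitely many $j$, there are $\alpha_j$ and $\nu_j$ with $\|\nu_j\|\le1$ that satisfy (4.2) but violate (4.3) for $\Psi_j$. By periodicity and weak compactness, we may assume that $\alpha_j\to\alpha$ and that $\nu_j\rightharpoonup\nu$ weakly, with $\|\nu\|\le1$. Passing to the limit in the inequality in (4.2) gives (a).

Since $\tilde\Psi$ is Lipschitz, $\partial_t\Psi_j$ is the Fejér mean of the bounded and piecewise continuous function $\partial_t\tilde\Psi$. The Fejér kernels are nonnegative, have mean one, and concentrate at the origin. Along a subsequence, $\partial_t\Psi_j(\alpha_j)$ therefore converges to a convex combination of $\partial_t^+\tilde\Psi(\alpha)$ and $\partial_t^-\tilde\Psi(\alpha)$. By the equality in (4.2), this combination is orthogonal to $\nu$. Thus (b) holds as well, and (4.11) applies.

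However, $P_W\nu_j\to P_W\nu$ and $\Psi_j(\alpha_j)\to g$ in norm. The left-hand side of (4.11) is consequently a limit of numbers greater than $\delta$, which contradicts $C_*h<\delta$. So $\Psi_j$ has the required properties for all large $j$. It remains to rescale $t$ to obtain the period $2\pi$, which does not affect (4.2). ∎

For the squared loss, the first term in (4.3) forces the model to reproduce the measurements $P_Wy$. The second forces it to lie close to $F$. These two properties give the Gelfand width.

*Proof of Theorem 3.2.* Let $W$ be any subspace with $\dim W\le n_-(m)$, and put $\rho:=\sup\{\|f\|\mid f\in F\cap W^\perp\}$. We first show that there is a constant $C_W$ with

$$
\|z\|\le\rho+C_W\|P_Wz\|,\qquad\forall z\in F. \tag{4.12}
$$

The set $P_WF$ is convex and symmetric, so it contains a closed ball of some radius $\eta>0$ around the origin of its span. Let $z\in F$ with $\tau:=\|P_Wz\|>0$, the case $\tau=0$ being clear. Choose $z'\in F$ with $P_Wz'=-(\eta/\tau)P_Wz$. Then $(\eta z+\tau z')/(\eta+\tau)$ lies in $F\cap W^\perp$. This gives (4.12) with $C_W=(\rho+R)/\eta$.

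Let $\delta\in(0,1)$ and let $\Psi$ be given by Theorem 4.2. Suppose that $\operatorname{dist}(y,F)\le\delta$ and that $\alpha$ is second-order stationary for (P). Put

$$
g:=\Psi(\alpha),\qquad f:=\Pi(y),\qquad M:=2R+4 .
$$

The vector $\nu:=(g-y)/M$ has norm at most one. It satisfies (4.2), because $M\ge1$. From (4.3), (4.1), and $\|g-\Pi(g)\|\le M$, we get

$$
\gamma\|P_W(g-y)\|+\|g-\Pi(g)\|^2\le2M\delta . \tag{4.13}
$$

Now apply (4.12) to $z:=(\Pi(g)-f)/2\in F$. By (4.13) and $\|y-f\|\le\delta$, it follows that

$$
\|g-y\|\le\|g-\Pi(g)\|+2\|z\|+\delta\le2\rho+C'\sqrt\delta ,
$$

with $C'$ independent of $\delta$. Choosing first $W$ and then $\delta$ gives the bound $2d^{n_-(m)}(F)+\varepsilon$.

For the bound by the Kolmogorov width, apply Theorem 4.2 in the Hilbert space $W$, with the closed ball of radius $R+1$ in $W$ as the target class. If $\operatorname{dist}(y,F)\le\delta$, then $P_Wy$ lies in this ball. The objectives for $y$ and $P_Wy$ differ by a constant, so they have the same second-order stationary points. At such a point, (4.13) with $R+1$ in place of $R$ yields $\|g-P_Wy\|\le2(2R+6)\delta/\gamma$. Hence

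$$
\|g-y\|\le\sup_{f\in F}\operatorname{dist}(f,W)+\delta+2(2R+6)\delta/\gamma .
$$

Choosing $W$ and then $\delta$ gives the bound $d_{n_-(m)}(F)+\varepsilon$. The better of the two models proves the theorem. ∎

## 5. Further consequences of the width estimates

We first consider $N$ data samples, so that $H=\mathbb R^N$. The usual way to exclude bad local minima is to make the Jacobian of $\Psi$ surjective, which requires $m\ge N$. The actual threshold is much smaller, and the transition is abrupt.

**Corollary 5.1.** *Let $B_2^N$ be the closed unit ball of $\mathbb R^N$. Then*

$$
\Lambda_m(B_2^N)=\begin{cases}1&\text{if } m\le\sqrt{2N}-\tfrac32,\\[2pt]0&\text{if } m\ge\sqrt{2N}+5.\end{cases}
$$

*Proof.* We have $d^n(B_2^N)=1$ for $n<N$ and $d^n(B_2^N)=0$ for $n\ge N$. In the first case, $n_+(m)<N$, and the model $\Psi=0$ attains the value one. In the second case, $m\ge7$ and $n_-(m)\ge N$. Now use (3.1). ∎

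Below the threshold, no admissible model offers a better guarantee than the zero function. Above it, the positive result is not specific to the squared loss.

**Corollary 5.2.** *Let $m\ge\sqrt{2N}+5$ and $R,M,\varepsilon>0$. There is a trigonometric polynomial $\Psi\colon\mathbb R^m\to\mathbb R^N$ with the following property. Let $\mathcal L\in C^2(\mathbb R^N)$ be any function that satisfies*

*i) $\langle\nabla\mathcal L(g),g\rangle\ge0$ for $\|g\|>R$,*

*ii) $\|\nabla\mathcal L(g)\|\le M$ and $\nabla^2\mathcal L(g)\preceq MI$ for $\|g\|\le R+3$.*

*Then every second-order stationary point $\alpha$ of $\mathcal L\circ\Psi$ satisfies $\|\nabla\mathcal L(\Psi(\alpha))\|\le\varepsilon$.*

*Proof.* Apply Theorem 4.2 with $W=\mathbb R^N$, $F=RB_2^N$, and $\delta=\gamma\varepsilon/M$. Let $g=\Psi(\alpha)$. By ii), the vector $\nu=\nabla\mathcal L(g)/M$ has norm at most one and satisfies (4.2). By i), the second term in (4.3) is nonnegative. ∎

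Known results on widths now translate into optimal rates. We give two examples.

**Corollary 5.3.**

*i) Let $s>0$. In the $L^2$-space of the $d$-dimensional torus with normalized measure, let $F$ be the Sobolev ball $\{f\mid\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|\hat f(k)|^2\le1\}$. With $V_d$ the volume of the unit ball of $\mathbb R^d$, it holds*

$$
\Lambda_m(F)=(1+o(1))\Bigl(\frac{m^2}{2V_d}\Bigr)^{-s/d}\qquad\text{as } m\to\infty .
$$

*ii) Let $B_1^N$ be the unit $\ell^1$-ball in the Euclidean space $\mathbb R^N$. For $7\le m\le\sqrt N$, it holds, up to absolute constants,*

$$
\Lambda_m(B_1^N)\asymp\min\Bigl\{1,\ \frac{\sqrt{\log(eN/m^2)}}{m}\Bigr\}.
$$

*Proof.* For a compact ellipsoid, both $d^n$ and $d_n$ equal the $(n+1)$-st largest semiaxis [18, Chapter IV]. In i), counting lattice points shows that this is $(1+o(1))(n/V_d)^{-s/d}$. For ii), the theorem of Kashin, Garnaev, and Gluskin states that

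$$
d^n(B_1^N)\asymp\min\bigl\{1,\sqrt{\log(eN/n)/n}\bigr\},\qquad1\le n<N,
$$

see [9, Chapter 10]. Both claims follow from (3.1), since $n_\pm(m)=(1+o(1))m^2/2$ and $m^2/17\le n_-(m)\le n_+(m)<m^2$ for $m\ge7$. ∎

The exponent in i) is twice that of methods whose parameters depend continuously on the target [7]. It agrees with the exponent that very deep ReLU networks reach for smooth targets at optimally chosen parameters [24].

By ii), $O(\sqrt{\log N}/\varepsilon)$ parameters suffice to make all local minima $\varepsilon$-accurate on $B_1^N$. A linear model needs dimension at least $N/2$ to reach the error $1/\sqrt2$, because $\sum_j\|P_We_j\|^2=\dim W$. An exponential advantage over linear methods is thus compatible with the absence of bad local minima. The next result shows that this advantage does not survive noise of a fixed size.

**Corollary 5.4.** *Let $\Psi\colon\mathbb R^m\to H$ be admissible and let $\delta\in(0,1)$. Call a unit vector $f\in H$ vulnerable if the ball of radius $2\delta$ around $f$ contains a nonempty open set of targets for which* (P) *has a local minimum with error greater than $1-\delta$. Then:*

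*i) In every orthonormal system, all but at most $n_+(m)/\delta^2$ elements are vulnerable.*

*ii) In every sequence of unit vectors that converges weakly to zero, all but finitely many elements are vulnerable.*

*Proof.* Choose a regular point with $\|\Psi(\bar\alpha)\|<\delta$, and put $W:=O(\bar\alpha)$. If $\|P_Wf\|<\delta$, then Lemma 4.1 with $r=f-P_Wf$ shows that $f$ is vulnerable. In i), we have $\sum_j\|P_Wf_j\|^2\le\dim W\le n_+(m)$. In ii), we have $P_Wf_j\to0$. ∎

Orthogonality arguments of this kind are used in [20] to show that gradients carry little information about the target. Here they produce exact local minima.

Part ii) applies to standard networks on $[0,1]^d$ with the Lebesgue measure, for all depths and widths. For the logistic, tanh, and softplus activations, the quotient

$$
\frac{\sigma(b+t)-\sigma(-\infty)}{\sigma(b)-\sigma(-\infty)}
$$

converges locally uniformly to $e^{ct}$, with some $c>0$, as $b\to-\infty$. Further layers can approximate the identity. The closure of the image of $\Psi$ therefore contains all multiples of $e^{kx_1}$, $k\in\mathbb N$. For ReLU, it contains all multiples of $\max(0,x_1-1+1/k)$. After normalization, both sequences converge weakly to zero.

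For every $\delta\in(0,1)$, these networks hence have an open set of targets with infimal error at most $3\delta$ and a local minimum with error greater than $1-\delta$. Arbitrarily bad spurious local minima were obtained for finite data sets in [4]. It is pointed out in [5, Section 3] that those proofs do not extend to infinite dimensions.

**Remark 5.5.**

- The models in Theorem 3.2 depend on $F$ and $\varepsilon$ and involve very high frequencies. They are not proposed for practical use, and we claim no bound on the training time. Large derivatives are in fact unavoidable. Suppose that a $2\pi$-periodic model with Lipschitz constant $L$ approximates every point of $B_2^N$ to within $1/4$. Subdividing the period cell gives a cover of $B_2^N$ by at most $(1+8\pi\sqrt m\,L)^m$ balls of radius $1/2$. Comparing volumes, we get $1+8\pi\sqrt m\,L\ge2^{N/m}$.

- We do not know the best possible values of the factor two and the shift by six in (1.1). The characterization also relies on the convexity of $F$ and on the Hilbert space structure. The corresponding problems for nonconvex classes and for $L^p$-norms remain open.

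- The landscape width is a worst-case quantity. It would be interesting to know how many parameters are needed if bad local minima only have to be absent for most targets under a given distribution. For a single gradient flow trajectory, two suffice [23].
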